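# Semidefinite underestimators for $\mathcal C^2$-continuous functions: the optimal size exponent in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large a semidefinite constraint must be, in the worst case, to reproduce the convex envelope of a $\mathcal C^2$-continuous function within a uniform tolerance $\epsilon$. The domain is a box of fixed dimension $d$, and the Hessian is bounded by a fixed constant. It is proven that matrix order $\epsilon^{-d/8-o(1)}$ always suffices, and that the exponent $d/8$ cannot be lowered. No convexity or nondegeneracy is assumed. By comparison, a maximum of supporting hyperplanes may need on the order of $\epsilon^{-d/2}$ constraints. Linear programs with auxiliary variables, and semidefinite programs with blocks of bounded order, cannot have an exponent below $d/4$. The results concern the size of the formulation and make no claim about solution time.

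**Keywords** Global optimization · Convex underestimation · Convex envelopes · Semidefinite programming · Extended formulations

## 1 Introduction

Deterministic global optimization obtains its lower bounds from convex underestimators. The convex envelope gives the best such bounds, but it is available in closed form only for special functions. For an arbitrary function, tightness has to be paid for with a larger relaxation, and one would like to know the least possible price.

The $\alpha$BB underestimator (Maranas and Floudas 1994) applies to every $\mathcal C^2$-continuous function, with an error quadratic in the width of the domain. Meyer and Floudas (2005) used it piecewise. Gounaris and Floudas (2008) convexified $N$ univariate pieces by means of supporting lines. These lines give a piecewise linear underestimator within $O(N^{-2})$ of the envelope, so tolerance $\epsilon$ costs $O(\epsilon^{-1/2})$ constraints. Related tangent constructions remain in use (Li et al. 2026). In $d$ variables, the corresponding count is $O(\epsilon^{-d/2})$ (Dudley 1974).

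Auxiliary variables can reduce such counts. Ben-Tal and Nemirovski (2001) obtained logarithmic size for the disc. Shitov (2014) lifted every $n$-gon with $O(n^{2/3})$ inequalities, which gives $O(\epsilon^{-1/3})$ for univariate envelopes. Kwan et al. (2022) obtained square-root savings for cyclic polygons and for random polytopes in a ball. Barvinok (2012) studied approximation by projected spectrahedra, and Gouveia et al. (2015) proved fourth-root lower bounds for semidefinite lifts of generic polytopes. We know of no published upper bound that attains a fourth root for general convex envelopes.

We say that a set has a *lift of order $m$* if it is a projection of a set defined by linear equations in free variables and in an $m\times m$ matrix variable $Z\succeq0$. Several constraints are combined as diagonal blocks, and a scalar inequality has order one. If $Q\subseteq[0,1]^d\times\mathbb R$ has such a lift, we call

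$$U(\xi)=\inf\{\zeta:(\xi,\zeta)\in Q\}$$

a *semidefinite function of order $m$*. It is an *$\epsilon$-tight underestimator* of $f$ if

$$\phi^{(f)}(\xi)-\epsilon\le U(\xi)\le\phi^{(f)}(\xi)\qquad\forall \xi\in[0,1]^d,$$

where $\phi^{(f)}$ is the convex envelope. Let $\mathcal F_d$ consist of the $\mathcal C^2$-continuous functions on $[0,1]^d$ with $\|\nabla^2f\|\le1$. Theorem 1 shows that order $C_{d,\eta}\epsilon^{-d/8-\eta}$ suffices throughout $\mathcal F_d$, for every $\eta>0$. Theorem 2 shows that the exponent is optimal.

The proof uses two constructions. The "inner" one stores a table of $n$ bits in a lift of order $n^{1/4+o(1)}$, from which it can be read stably. The "outer" one reduces underestimation to reading tables. The obstacle is that even the envelope of a smooth function has flat parts and corners at small scales, where many points are close to many supporting hyperplanes. We control these incidences by an $L^2$ estimate for the Laplace transform on a cone.

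Several ingredients have earlier sources. Separating small slacks from large ones, and sharing variables between distant regions, follows Shitov (2014) and Kwan et al. (2022). Our classes are versions of Macbeath regions; see Bárány and Larman (1988), Vernicos and Walsh (2021) and Arya et al. (2024). We also use the iterated codes of Elias (1954), the contour argument of Fejér and Riesz (1921), and the counting method of Rothvoß (2013) and Briët et al. (2015).

## 2 Theoretical results

For a nonnegative matrix $M$, let $\operatorname{rk}M$ be its positive semidefinite rank. This is the least order of matrices $A_x,B_y\succeq0$ with $M(x,y)=\operatorname{tr}(A_xB_y)$. A *rectangle* is a set of rows times a set of columns. Scalars are added to matrices entrywise. We use four standard facts.

- **(F1)** The rank is subadditive under sums and under partitions into rectangles. It is submultiplicative under entrywise products. Transposing, deleting rows and repeating rows do not increase it.
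- **(F2)** If $|u_x|,|w_y|\le1$, then $\operatorname{rk}(1+u_xw_y)\le2$, since $2(1+uw)=(1+u)(1+w)+(1-u)(1-w)$.
- **(F3)** Suppose that $Q$ has a lift of order $m$, that $q_x\in Q$, and that the affine functions $h_y$ are nonnegative on $Q$. Then $(h_y(q_x))$ has a factorization of order $m+1$, with the blocks of the lift and one extra scalar block. This is the factorization theorem (Gouveia et al. 2013), obtained by conic duality on the smallest face containing the feasible matrices.
- **(F4)** A finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. A basis of maximum volume has this property.

Fix $d$ and an integer $T\ge1$, and let $\epsilon\to0$. Put

$$D=d+2,\qquad r_0=d+T+3,\qquad \delta=\epsilon^{1/T},\qquad \sigma_t=\delta^t,\qquad L=\log(1/\epsilon).$$

Constants $C$ may depend on $d$ and $T$. We write $A\lesssim B$ for $A\le\epsilon^{-o(1)}B$, uniformly in all other data. The matrices to be factored have at most $\epsilon^{-d-1}$ rows and columns, and tables have at most that many addresses.

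### 2.1 Inner construction

**Lemma 1** *There is $\lambda_p=2^{o(p)}$ such that, uniformly over all $G:\{0,1\}^p\to\{0,1\}$,*

$$\operatorname{rk}\big(\lambda_p\|a-b\|_1+G(a)-G(b)\big)_{a,b}\le2^{p/4+o(p)}.$$

*Proof* Let $\Phi$ map $\{0,1\}^p$ into a normed space $V$. A *model* of $\Phi$ with constant $\lambda$ is a set $Q\subseteq[0,1]^p\times V$, given by a lift, which contains the graph of $\Phi$ and satisfies

$$\|v-\Phi(b)\|\le\lambda\|x-b\|_1\qquad\forall (x,v)\in Q,\ b\in\{0,1\}^p.$$

Since $\|x-b\|_1$ is affine on the cube, (F3) reduces the lemma to constructing a model of $G$.

Applying a linear map to $v$ multiplies the constant by at most the norm of the map. We also use a *switch*. Suppose that $\|\Phi\|\le B$ and that $S_0,S_1$ are linear isometries. Impose

$$v=v_0+v_1,\qquad \|v_0\|\le B(1-x_i),\qquad \|v_1\|\le Bx_i,\qquad v'=S_0v_0+S_1v_1 .$$

This models $a\mapsto S_{a_i}\Phi(a)$ with constant $\lambda+2B$. Indeed, for $b_i=0$ the error is $S_0(v-\Phi(b))+(S_1-S_0)v_1$, and the other case is symmetric. A switch costs two norm constraints. The nuclear and spectral norms have lifts of order linear in the sum of the matrix dimensions.

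Fix an integer $\kappa$ and pad the address so that $p=4\kappa h$. Write $a=(a^1,a^2,a^3,a^4)$, where each part takes $q=2^{\kappa h}$ values. Regard $G$ as $\pm1$-valued.

By the Gilbert–Varshamov bound, strings of $2^\kappa$ signs can be encoded by strings four times as long, with relative distance at least $1/8$. View $G(a^1,a^2,a^3,\cdot)$ as an array with $h$ axes of length $2^\kappa$. Encode all its lines along the first axis, then along the second, and so on. The result is a sign vector $W(a^1,a^2,a^3,\cdot)$ of length $q'=4^hq$.

Choose a uniformly random sign tensor $W'$, and define $W''$ by the entrywise identity $W=W'W''$. Then $W''$ is uniformly random as well. Apply Hoeffding's inequality and a union bound over $1/8$-nets of the four unit spheres. With positive probability, both tensors have norm $O(\sqrt{q'})$ as four-linear forms on Euclidean spaces. Fix such a choice. The model is built in four steps.

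1. Start from the constant matrix $e_0e_0^\top$. Use one switch per bit to permute its rows or columns. This models $P=e_{a^1}e_{a^2}^\top$ in the nuclear norm, with constant $O(p)$.

2. The map $P\mapsto(q')^{-1/2}\sum_{i,j}P_{ij}W'(i,j,\cdot,\cdot)$ has norm $O(1)$ from the nuclear to the spectral norm. Apply it, move row $a^3$ to position zero by switches, and extract that row. After rescaling, this models $W'(a^1,a^2,a^3,\cdot)$ in the averaged $\ell_1$ norm, with constant $O(p)$. Do the same for $W''$.

3. Multiply the two vectors coordinatewise, using the convex hull of the four points $(\alpha,\beta,\alpha\beta)$ with $\alpha,\beta=\pm1$. The error in a product is at most the sum of the errors in its factors. We have now modeled $W(a^1,a^2,a^3,\cdot)$.

4. For each line along the last encoded axis, impose the convex hull of the pairs (codeword, message). If the incorrect codewords have total weight $\theta$, the average error on that line is at least $\theta/4$. There is no cancellation, because the correct word is a vertex of the cube. Each message symbol has error at most $2\theta$. Select the required symbol by $\kappa$ switches, in the norm that averages the maximum over each line. This models the encoded subtable with one fewer axis. Repeat until a single symbol remains.

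The final constant is $O_\kappa(p8^h)$, and the order is $O_\kappa(p4^hq)$. Since $\kappa$ is arbitrary, the lemma follows. □

Write all addresses in binary with a common length $O(L)$. Let $H(a,b)$ be the fraction of bits in which $a$ and $b$ differ. Both $H$ and $1-H$ have rank $O(L)$.

Lemma 1 provides a number $1\le\lambda\lesssim1$ such that the following matrices have rank $\lesssim n^{1/4}$, whenever their rows and columns carry addresses $a,b\in\{0,\dots,n-1\}$:

$$\lambda H(a,b)-\mathbf 1[G(a)\ne G(b)]\qquad\text{for Boolean }G,\tag{1}$$

$$4\lambda H(a,b)+\epsilon^2+u_xw_y\,(G(b)-G(a))\qquad\text{for }|G|\le2,\ |u_x|,|w_y|\le1.\tag{2}$$

For (1), split the rows according to $G(a)$. For (2) with $u_xw_y\equiv\pm1$, expand $G$ into $O(L)$ bits and absorb the remainder in $\epsilon^2$. The general case combines these two matrices with weights $(1\pm u_xw_y)/2$, using (F1) and (F2).

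### 2.2 Slack matrices and their classes

A *slack matrix* is a matrix with entries in $[0,1]$ of the form

$$s(x,y)=\zeta_x-\ell_y(\xi_x),$$

where $\xi_x\in\mathbb R^d$ and $\ell_y$ is affine, with gradient $\pi_y$. Transposes and submatrices have the same form. For any fixed $x_0,y_0$,

$$s(x,y)=s(x,y_0)+s(x_0,y)-s(x_0,y_0)-(\xi_x-\xi_{x_0})\cdot(\pi_y-\pi_{y_0}).$$

Applying (F4) to the vectors $\xi_x-\xi_{x_0}$ therefore gives a representation in which $\xi_x\in[-1,1]^d$, and $\zeta_x$ and all coefficients of $\ell_y$ lie in $[-2,2]$. We always use a representation with these bounds.

The matrix is *smooth* if, in such a representation, there are vectors $g_x$ with $|g_x|\le1$ and

$$\ell_y(\xi_x+h)\le\zeta_x+g_x\cdot h+|h|^2\qquad\forall x,y,\ |h|\le1.\tag{3}$$

Consider the truncated epigraph

$$\Omega=\{(\xi,\zeta):\ \|\xi\|_\infty\le2,\ \max_y\ell_y(\xi)\le\zeta\le4d+6\}.$$

Let $\mathcal K\subset\mathbb R^D$ be the cone over $\{1\}\times\Omega$. Its dual $\mathcal K^*$ consists of the affine functions that are nonnegative on $\Omega$. Identify row $x$ with $(1,\xi_x,\zeta_x)\in\mathcal K$ and column $y$ with $\zeta-\ell_y(\xi)\in\mathcal K^*$. Then $s(x,y)=\langle x,y\rangle$.

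Let $e^*$ be the constant function one, and let $e=(1,0,4d+5)$. The unit ball about $(0,4d+5)$ lies in $\Omega$. In either cone, we write $\preceq$ for the cone order and $[-z,z]$ for the order interval.

**Lemma 2** *The columns have nested partitions into classes at levels $0,\dots,T$, with one class at level zero. Each class $b$ at level $t\ge1$ has a center $y_b\in b$, and the following hold:*

*(a) For all rows $x$ and all $y\in b$, $\ |s(x,y)-s(x,y_b)|\le(s(x,y_b)+\sigma_t)/(4r_0)$.*

*(b) Each class has at most $K=\lceil C\delta^{-D}\rceil$ children.*

*(c) With $z_b=y_b+\sigma_te^*$, the sets $B_b=z_b+\rho[-z_b,z_b]$ of one level are disjoint. Here $\rho\in(0,1/4)$ depends only on $d$ and $T$.*

*The same holds for the rows, with centers $x_a$ and $z_a=x_a+\sigma_te$.*

*Proof* The Thompson distance between $z$ and $z'$ is the least $\log\gamma$ with $\gamma^{-1}z\preceq z'\preceq\gamma z$. At level $t$, compare columns by the distance between $y+\sigma_te^*$ and $y'+\sigma_te^*$. This distance does not decrease with $t$, so we can choose nested maximal $4\rho$-separated sets of centers. Separation gives (c).

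Assign each column to a nearest center of level $T$, and each center to a nearest center of the preceding level. In the level-$t$ distance, a column is within $4\rho T$ of its level-$t$ center. This gives (a) for small $\rho$.

If $b'$ is a child of $b$, then $C^{-1}\delta z_b\preceq z_{b'}\preceq Cz_b$, where $z_b=e^*$ at level zero. The disjoint sets $B_{b'}$ thus lie in $C[-z_b,z_b]$, and each occupies a fraction at least $C^{-1}\delta^D$ of its volume. This proves (b).

For the rows, use $x\preceq Ce$ and $\langle e,y\rangle\le C$. □

### 2.3 Outer construction

Put $\mu=(4r_0^2+1)\lambda$ and $\Lambda=4(r_0+\mu)$. For small $\epsilon$ we have $\Lambda\delta\le1$.

A *bundle* of width $r\le r_0$ with $n$ addresses is a matrix

$$M(x,y)=\langle u_x,v_y\rangle+\mu H(a_x,b_y),\qquad u_x,v_y\in[-1,1]^r,\quad a_x,b_y\in\{0,\dots,n-1\},$$

in which every *block* $\{a_x=b_y=\beta\}$ is a slack matrix. Entries inside blocks are denoted by $s(x,y)$. Each block is given the classes of Lemma 2. A block with no rows or no columns is given trivial partitions.

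A column class $b$ of level $t\ge1$ in the block of row $x$ is called

- *near* $x$ if $s(x,y_b)\le\Lambda\sigma_t$;
- *active* for $x$ if $s(x,y_b)\le\sigma_t$.

At level zero, the block of $x$ is both near and active. Classes in other blocks are neither.

Given a rectangle $R$, let $N_t$ count the column classes of level $t$ that meet it. Let $\Delta_t$ be the largest number of these that are near one row of $R$. Define

$$c_t=\Delta_t^3N_t\quad(t\ge1),\qquad c_0=n.$$

Interchanging rows and columns defines $c_t'$. These quantities do not increase when $R$ is restricted.

**Lemma 3** *Let $M$ have width $r<r_0$, and let $1\le\tau\le T$. Suppose that every bundle $M'$ of width $r+1$ with $n'$ addresses satisfies $\operatorname{rk}(M'+\theta)\le B(n')^{1/4}$, where $\theta\ge0$ and $B\ge1$. Then, on $R$,*

$$\operatorname{rk}(M+2\sigma_\tau\theta+\epsilon)\lesssim K^2\sum_{t<\tau}c_t^{1/4}+Bc_\tau^{1/4}.\tag{4}$$

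*The same holds with $c_t'$ in place of $c_t$.*

*Proof* If $\Delta_t=0$ for some $1\le t\le\tau$, we stop at the first such level and treat all of $R$ as one slot there. The last matrix $M_t$ below is then constant, and the last term of (4) is not needed. Put $\Delta_0=1$.

*Step 1: colors.* By Lemma 2(a), the parent of a near class is near. Hence $\Delta_{t+1}\le K\Delta_t$. Also $N_t\le N_{t+1}$ and $\Delta_t\le N_t$.

We color the level-$t$ classes meeting $R$ with $\Delta_t$ colors. Each color is to contain $\lesssim N_t/\Delta_t$ classes, of which at most $(CL)^t$ are near any one row. Level zero has one color.

Given the coloring at level $t$, number the children of each class from $1$ to $K$. Collect the children that have the same number and the same parent color, and divide each collection evenly into $K$ *groups*. Give every group an independent uniform color.

A group contains at most $(CL)^t$ classes near a given row. The expected number of such classes in one color is at most one. A group also has size

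$$\lesssim1+\frac{N_t}{K\Delta_t}\lesssim\frac{N_{t+1}}{\Delta_{t+1}}.$$

Chernoff's inequality and a union bound over rows and colors give the required coloring at level $t+1$.

*Step 2: slots.* Number the classes of one level consecutively. For each row and color, choose a prime $P\le L^C$ modulo which the near classes of that color are distinct. Such a prime exists because the product of their pairwise differences is at most $\exp(L^{O(1)})$.

A *slot* is specified by a color, a prime and a residue. Its *list* consists of the classes with that color and residue. Its columns are those of $R$ in the listed classes, and its rows are those that chose this prime for this color.

The slots partition $R$ into $\lesssim\Delta_t$ rectangles. In each slot, a row has at most one near class on the list. We address a class by its position on the list, so there are $n_t\lesssim N_t/\Delta_t$ addresses. At level zero, the only slot is $R$, with the original $n_0=n$ addresses.

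*Step 3: local matrices.* Apply (F4) to the vectors $v_y-v_{y_b}$ in a class $b$ of level $t\ge1$. This gives members $y_{b,1},\dots,y_{b,r}\in b$ with

$$v_y=v_{y_b}+\sum_{k=1}^r w_k(y)(v_{y_{b,k}}-v_{y_b}),\qquad |w_k(y)|\le1.$$

For unused indices take $y_{b,k}=y_b$ and $w_k=0$. Put $v^t_y=(1,w(y))$, which is an affine function of $v_y$ on the class.

Define $M_t$ separately on each slot. If row $x$ has no active class on the list, set $M_t(x,y)=\sigma_t/2$. If it has the active class $a$, put $A_t=2\sigma_t$ and

$$u^t_x=A_t^{-1}\Big(s(x,y_a),\ \big(s(x,y_{a,k})-s(x,y_a)\big)_{k\le r}\Big),$$

$$M_t(x,y)=A_t\big(\langle u^t_x,v^t_y\rangle+\mu H(a,b)\big)\qquad(y\in b).$$

The coordinates of $u^t_x$ lie in $[-1,1]$, and

$$A_t\langle u^t_x,v^t_y\rangle=s(x,y)\le A_t\qquad\forall y\in a.\tag{5}$$

Thus $M_t/A_t$, restricted to the rows with an active class, is a bundle of width $r+1$. At level zero, use $M_0=M$, $A_0=1$ and the original vectors. By (F2), on each slot of level $t\ge1$,

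$$\operatorname{rk}(\Lambda\sigma_t/2-M_t)\lesssim1.\tag{6}$$

*Step 4: differences.* Intersect a slot of level $t$, a slot of level $t+1$ and the columns of one group. The group determines both colors, so there are $\lesssim K^2\Delta_t$ such pieces. Fix one, and let $j$ be its child number.

Call a matrix on this piece *cheap* if it is nonnegative and has rank $\lesssim n_t^{1/4}$. We claim that $M_t-M_{t+1}+C\epsilon^2$ is cheap.

Call a listed level-$t$ class $a$ *valid* if its $j$th child $a'$ exists and is on the list of the level-$(t+1)$ slot. The class $b$ of every column of the piece is valid. We split the rows into three cases.

*Case A: the row has no active class in the level-$t$ slot.* Here $M_t=\sigma_t/2\ge\Lambda\sigma_{t+1}/2$, and (6) applies.

*Case B: its active class $a$ is invalid.* Apply (1) to the table that records validity. It shows that $\lambda H(a,b)-1$ is cheap. Since $\mu/\lambda\ge r_0+1$, (F2) shows that $M_t-A_t$ is cheap. Again (6) applies.

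*Case C: its active class $a$ is valid.* On valid classes define the vector tables

$$G_0(a)=v^t_{y_{a'}},\qquad G_k(a)=v^t_{y_{a',k}}-v^t_{y_{a'}}\quad(1\le k\le r),$$

and set them to zero elsewhere. Their entries lie in $[-2,2]$. Writing $v_y^{t+1}=(w_0,\dots,w_r)$, we have $v_y^t=\sum_kw_kG_k(b)$. Set

$$S(x,y)=A_t\sum_{k=0}^r w_k\langle u^t_x,G_k(a)\rangle .$$

At most $r_0^2$ applications of (2) show that

$$M_t-S-A_t\lambda H(a,b)+C\epsilon^2$$

is cheap. It remains to treat $S+A_t\lambda H(a,b)-M_{t+1}$. By (5),

$$S=s(x,y_{a'})+\sum_{k=1}^r w_k\big(s(x,y_{a',k})-s(x,y_{a'})\big).\tag{7}$$

If $a'$ is active, then $S=A_{t+1}\langle u_x^{t+1},v_y^{t+1}\rangle$. What remains is

$$A_t\lambda H(a,b)-A_{t+1}\mu H(a',b').$$

Each bit of the address of $a'$ is a Boolean table on $a$, and $A_{t+1}\mu\le A_t$. Averaging (1) over these bits shows that this matrix is cheap.

If $a'$ is not active, put $S_0=s(x,y_{a'})>\sigma_{t+1}$. By (7), Lemma 2(a) and (F2), $S-S_0/2$ is cheap. If the row has no active class in the level-$(t+1)$ slot, then $M_{t+1}=\sigma_{t+1}/2\le S_0/2$. Otherwise that active class is its only near class on the list. Then $S_0>\Lambda\sigma_{t+1}$, and (6) applies. This proves the claim.

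Summing over the pieces gives

$$\operatorname{rk}(M_t-M_{t+1}+C\epsilon^2)\lesssim K^2\Delta_tn_t^{1/4}\lesssim K^2c_t^{1/4}.$$

The hypothesis, applied on each slot of level $\tau$, gives

$$\operatorname{rk}(M_\tau+2\sigma_\tau\theta)\lesssim\Delta_\tau Bn_\tau^{1/4}\lesssim Bc_\tau^{1/4}.$$

Adding these matrices proves (4). The last assertion follows by transposition. □

## 3 Tightness and size of the proposed underestimator

To use Lemma 3, we must show that $c_t$ and $c_t'$ cannot both be large. We first establish the lemmas needed for this.

**Lemma 4** *For nonnegative $F\in L^2(\mathcal K)$ and $G\in L^2(\mathcal K^*)$, and for $\gamma>0$,*

$$\iint_{\langle x,y\rangle\le\gamma}F(x)G(y)\,dx\,dy\le C\gamma^{D/2}\|F\|_2\|G\|_2 .$$

*Proof* First let $F$ be real, smooth and compactly supported in the interior of $\mathcal K$. Its Laplace transform $\Psi(z)=\int F(x)\exp(-\langle x,z\rangle)\,dx$ is entire.

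For a unit vector $y\in\mathcal K^*$, integration by parts shows that $\Psi(wy)$ decays faster than any power of $|w|$ in $\operatorname{Re}w\ge0$. Cauchy's theorem on the first quadrant gives

$$\int_0^\infty\Psi(ty)^2t^{D-1}dt=i^D\int_0^\infty\Psi(ity)^2t^{D-1}dt .$$

Integrating over $y$ and using Plancherel's theorem, we obtain

$$\int_{\mathcal K^*}\Psi^2\le\int_{\mathbb R^D}|\Psi(iy)|^2dy=(2\pi)^D\|F\|_2^2.$$

This bound extends to all real $F\in L^2(\mathcal K)$ by density and Fatou's lemma. The indicator of $\langle x,y\rangle\le1$ is at most $\exp(1-\langle x,y\rangle)$, so Cauchy–Schwarz proves the case $\gamma=1$. Scaling $x$ proves the rest. □

For an interior point $z$ of either cone, let $\operatorname{cap}(z)$ be the set of points $w$ of the other cone with $\langle z,w\rangle\le1$. Write $V(z)$ for its volume.

**Lemma 5** *Let $\mathcal A$ and $\mathcal B$ be sets of row and column classes of one level $t\ge1$. Then*

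$$\sum_{b\in\mathcal B}V(z_b)\le C\operatorname{vol}\bigcup_{b\in\mathcal B}\operatorname{cap}(z_b),\tag{8}$$

*and likewise for $\mathcal A$. If every edge of a bipartite graph on $\mathcal A\times\mathcal B$ satisfies $\langle z_a,z_b\rangle\le\gamma$, the spectral norm $\Theta$ of its adjacency matrix satisfies*

$$\Theta^2\le C\gamma^D\max_{\mathcal A}V(z_a)\,\max_{\mathcal B}V(z_b).\tag{9}$$

*Proof* The interval $[-z,z]$ is the polar of $\operatorname{conv}(\operatorname{cap}(z)\cup-\operatorname{cap}(z))$. By John's ellipsoid theorem, this convex hull has volume at most $CV(z)$, and the product of its volume with that of its polar is at least $1/C$. Thus $1/\operatorname{vol}B_b\le CV(z_b)$.

In Lemma 4, take $\gamma=2$, let $F$ be the indicator of the union in (8), and let $G=\sum_b\mathbf 1_{B_b}/\operatorname{vol}B_b$. The integral is at least $\sum_bV(z_b)$. Disjointness gives $\|G\|_2^2\le C\sum_bV(z_b)$, and (8) follows.

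For (9), use the threshold $4\gamma$ and the functions $\sum_a\alpha_a\mathbf 1_{B_a}/\operatorname{vol}B_a$ and $\sum_b\beta_b\mathbf 1_{B_b}/\operatorname{vol}B_b$, with arbitrary $\alpha,\beta\ge0$. □

**Lemma 6** *For a slack matrix and a level $t\ge1$, the rows and the columns can each be partitioned into $\lesssim1$ parts, so that every resulting rectangle satisfies*

$$c_tc_t'\lesssim\sigma_t^{-2d}.$$

*If the matrix is smooth, the bound can be improved to $c_tc_t'\lesssim\sigma_t^{-d}$.*

*Proof* Write $\sigma=\sigma_t$. Join a row class $a$ to a column class $b$ if $s(x_a,y_b)\le2\Lambda\sigma$. By Lemma 2(a), every class near a row of $a$ is joined to $a$, and symmetrically. Each edge has $\langle z_a,z_b\rangle\le C\Lambda\sigma$.

*Step 1: volumes.* The union of the column caps has volume at most

$$\int_\Omega\big(\sigma+\zeta-\max_y\ell_y(\xi)\big)^{-D}\,d\xi\,d\zeta\le C\sigma^{1-D}.$$

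An element of $\sigma\operatorname{cap}(z_a)$ is an affine function $\alpha\zeta-q\cdot\xi+\beta$ that is nonnegative on $\Omega$, at most one at $e$, and at most $\sigma$ at $x_a$. Its gradient has norm at most one. Its minimum on $\Omega$ lies in $[0,\sigma]$, so for each gradient, $\beta$ lies in an interval of length $\sigma$ that does not depend on $a$. The union of the row caps therefore also has volume at most $C\sigma^{1-D}$.

Every cap has volume at least $1/C$, since $z_a\preceq Ce$ and $z_b\preceq Ce^*$.

Put $\omega=\exp(L^{3/4})\lesssim1$. Sort the classes into $O(L^{1/4})$ *types*, within which cap volumes agree up to a factor $\omega$. Fix a row type and a column type, with largest cap volumes $V_A$ and $V_B$. Let $\Theta$ be the norm of the graph between them. Let $N_A$ count its non-isolated row classes, and $N_B$ all its column classes. Lemma 5 gives

$$N_AV_A\lesssim\sigma^{1-D},\qquad N_BV_B\lesssim\sigma^{1-D},\qquad\Theta^2\lesssim\sigma^DV_AV_B.\tag{10}$$

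Hence $\Theta^2N_AN_B\lesssim\sigma^{-d}$. Since $\Theta^2\le N_AN_B$,

$$\Theta^6N_AN_B\lesssim\sigma^{-2d}.\tag{11}$$

*Step 2: the smooth case.* Taking $|h|=\sqrt{s(x,y)}$ in (3), or letting $h\to0$ if $s(x,y)=0$, gives

$$|\pi_y-g_x|\le2\sqrt{s(x,y)}.$$

Divide slope space into cubic cells of side $\sqrt{8\Lambda\sigma}$, and place each class according to $g_{x_a}$ or $\pi_{y_b}$. Edges then join classes in equal or adjacent cells.

By (3), $\Omega$ contains the points $(\xi_x+h,\zeta_x+g_x\cdot h+|h|^2)$ for $|h|=\sqrt\sigma$. Evaluating the affine functions of Step 1 at these points gives $|q-\alpha g_{x_a}|\le2\sqrt\sigma$. The row caps belonging to one cell thus have a union of volume $\lesssim\sigma^{1-D+d/2}$.

Let $\nu_A$ be the largest number of classes of the row type in one cell. By (8),

$$\nu_AV_A\lesssim\sigma^{1-D+d/2}.\tag{12}$$

Refine each column type according to the number of its classes in the same cell, again up to a factor $\omega$. Use the notation of Step 1 for a refined type, and let $\nu_B$ be its largest cell count. It occupies $\lesssim N_B/\nu_B$ cells, so $N_A\lesssim\nu_AN_B/\nu_B$.

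The squared norm of a bipartite graph is at most the product of its two maximum degrees. Thus $\Theta^2\le C\nu_A\nu_B$. Together with (10) and (12), this yields

$$\Theta^6N_AN_B\lesssim(\Theta^2\nu_AN_B)^2\lesssim\sigma^{-d}.\tag{13}$$

*Step 3: degrees.* Fix two types with $\Theta>0$, and positive numbers $k,k'$ with $kk'=\omega\Theta^2$. In each round, delete the row classes of current degree at most $k$, and then the column classes of current degree at most $k'$.

Suppose that $p_i$ row classes and $q_i$ column classes survive round $i$. Counting edges gives

$$kp_i\le\Theta\sqrt{p_iq_{i-1}},\qquad k'q_i\le\Theta\sqrt{p_iq_i}.$$

Therefore $q_i\le\omega^{-2}q_{i-1}$, and all classes are deleted in $O(L^{1/4})$ rounds. Between the rows deleted in round $i$ and the columns deleted in round $j$, all row degrees are at most $k$ if $i\le j$. Otherwise all column degrees are at most $k'$.

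Carry this out for every pair of types and for $k=\omega^{-1},1,\omega,\dots$, up to the number of columns. Label each class by its type and by all its deletion rounds. A class takes part in $O(L^{3/4})$ runs, so there are $\exp(O(L^{3/4}\log L))\lesssim1$ labels. These define the parts.

Consider two parts with at least one edge, and let $\Delta,\Delta'$ be their maximum degrees. Choosing $k<\Delta\le\omega k$ shows that $\Delta\Delta'\le\omega^2\Theta^2$. The run with $k=\omega^{-1}$ separates out the isolated row classes, so the row part has at most $N_A$ classes. Hence

$$c_tc_t'\lesssim\Theta^6N_AN_B.$$

If there is no edge, the left side is zero. Equations (11) and (13) complete the proof. □

**Lemma 7** *For $0\le k\le T$, every bundle of width at most $r_0-k$ with $n$ addresses satisfies*

$$\operatorname{rk}(M+C\delta^k)\lesssim K^2\delta^{-kd/4}n^{1/4}.$$

*Proof* For $k=0$, (F2) gives $\operatorname{rk}(M+r_0)\lesssim1$.

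For the inductive step, apply Lemma 6 at level one to every block. Number the parts in each block and combine equally numbered parts. In a resulting rectangle, every block has $\min(c_1,c_1')\lesssim\delta^{-d}$.

Label each block by a side attaining this minimum and by the dyadic range of its $\Delta_1$ on that side, with zero as a separate range. Split the rows and columns according to the labels of their blocks. There are still $\lesssim1$ rectangles.

If the row and column labels of a rectangle differ, no class is near, so $c_1=0$. If they agree, summing over the blocks gives $c_1\lesssim n\delta^{-d}$ or $c_1'\lesssim n\delta^{-d}$.

Apply Lemma 3 with $\tau=1$, $\theta=C\delta^{k-1}$ and $B\lesssim K^2\delta^{-(k-1)d/4}$. Since $\epsilon\le\delta^k$, the claim follows. □

We can now prove the main result.

**Theorem 1** *For every $d\ge1$ and $\eta>0$ there is a constant $C_{d,\eta}$ with the following property. For all $f\in\mathcal F_d$ and $0<\epsilon<1$, there is an $\epsilon$-tight semidefinite underestimator of $f$ of order at most*

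$$C_{d,\eta}\,\epsilon^{-d/8-\eta}.$$

*Proof* Subtract an affine function and scale by a constant depending on $d$. We may then assume that $|f|$ and all $|\partial_if|$ are at most $\gamma=1/(10d)$. We may also assume that $1/\epsilon$ is a large integer.

*Step 1: discretization.* Let $\ell_\pi$ be the largest affine minorant of $f$ on the cube with gradient $\pi$. If $\pi_i>\gamma$, replacing $\pi_i$ by $\gamma$ increases $\ell_\pi(\xi)$ by $(\pi_i-\gamma)(1-\xi_i)\ge0$. The case $\pi_i<-\gamma$ is similar. For an $\epsilon$-grid $Y$ in $[-\gamma,\gamma]^d$, it follows that

$$\max_{\pi\in Y}\ell_\pi\ge\phi^{(f)}-2d\epsilon.\tag{14}$$

Put $X=\{\epsilon,2\epsilon,\dots,1-\epsilon\}^d$ and $s(x,\pi)=f(x)-\ell_\pi(x)\in[0,1]$.

Cover each coordinate range by the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. This splits $X$ among $O(L^d)$ boxes, each of which remains inside the cube when tripled about its center.

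Map such a box affinely onto $[-1,1]^d$. The bounds on the derivatives of $f$ are preserved, and Taylor's theorem gives (3), with $g_x$ the gradient in the new coordinates. Each box therefore gives a smooth slack matrix. It is also a bundle of width $d+2$ with one address.

*Step 2: factorization.* For one box, take the common refinement of the partitions of Lemma 6 over $t=1,\dots,T$. This gives $\lesssim1$ rectangles, each satisfying $c_tc_t'\lesssim\sigma_t^{-d}$ at every level.

Fix a rectangle and put $E=\epsilon^{-d/2}$. Let $\tau$ be the first level at which $\max(c_t,c_t')>E$, or let $\tau=T$ if there is none. By symmetry, assume that $c_\tau\le c_\tau'$. Then

$$c_t\le E\quad(t<\tau),\qquad c_\tau\lesssim\sigma_\tau^{-d}/E.\tag{15}$$

If no level exceeds $E$, the second bound holds because $\sigma_T^{-d}=E^2$.

By Lemma 7 with $k=T-\tau$, we can apply Lemma 3 with

$$\theta=C\epsilon/\sigma_\tau,\qquad B\lesssim K^2(\sigma_\tau/\epsilon)^{d/4}.$$

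Equation (15) gives $Bc_\tau^{1/4}\lesssim K^2(\epsilon^{-d}/E)^{1/4}=K^2E^{1/4}$. The other terms of (4) obey the same bound. Summing over rectangles and boxes,

$$\operatorname{rk}(s+C\epsilon)\lesssim K^2E^{1/4}\lesssim\epsilon^{-d/8-2D/T}.\tag{16}$$

*Step 3: the underestimator.* Write $s(x,\pi)+C\epsilon=\operatorname{tr}(A_xB_\pi)$ with the order in (16), and define

$$Q_0=\{(\xi,\zeta):\ \exists Z\succeq0,\ \ \zeta-\ell_\pi(\xi)+C\epsilon=\operatorname{tr}(ZB_\pi)\ \ \forall\pi\in Y\},$$

$$Q=\big(Q_0+[-\epsilon,\epsilon]^d\times[-\epsilon,\infty)\big)\cap\big([0,1]^d\times\mathbb R\big).$$

Passing from $Q_0$ to $Q$ adds $4d+1$ scalar inequalities.

The set $Q_0$ contains $(x,f(x))$ for all $x\in X$, so the convex set $Q$ contains the whole graph of $f$. Its function $U$ therefore satisfies $U\le\phi^{(f)}$. Since $\operatorname{tr}(ZB_\pi)\ge0$, (14) gives $U\ge\phi^{(f)}-C\epsilon$.

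Choosing $T>2D/\eta$ and rescaling $\epsilon$ by a constant proves the theorem. □

The next theorem shows that the exponent cannot be improved, and that large semidefinite blocks are needed to attain it.

**Theorem 2** *Fix $d$ and let $\epsilon$ be sufficiently small. Suppose that every convex $f\in\mathcal F_d$ has an $\epsilon$-tight semidefinite underestimator of order at most $m$, with diagonal blocks of order at most $k$. Then*

$$mk\ge c_d\,\epsilon^{-d/4}\big(\log(1/\epsilon)\big)^{-1/2}$$

*for some $c_d>0$. In particular, without any restriction on the blocks,*

$$m\ge\sqrt{c_d}\;\epsilon^{-d/8}\big(\log(1/\epsilon)\big)^{-1/4}.$$

*Proof* Fix a smooth function $\chi$ supported in $(-1/2,1/2)^d$, with $\chi(0)>0$ and $\|\nabla^2\chi\|\le1/2$. Choose $h$ with $h^2\chi(0)=10\epsilon$. The grid $h\mathbb Z^d\cap[0,1]^d$ has $N$ points, where $N$ is of order $\epsilon^{-d/2}$. For each subset $S$ of the grid, the function

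$$f_S(\xi)=\tfrac14|\xi|^2+h^2\sum_{z\in S}\chi\big((\xi-z)/h\big)$$

is convex and belongs to $\mathcal F_d$. We encode $S$ using the set $Q$ that defines its underestimator.

For every grid point $z$, choose $(z,\zeta_z)\in Q$ with $|\zeta_z-f_S(z)|\le\epsilon$. The affine functions

$$y_z(\xi,\zeta)=\zeta+\epsilon-f_S(z)-\nabla f_S(z)\cdot(\xi-z)$$

are nonnegative on $Q$ and have bounded coefficients. By (F3), $y_{z'}(z,\zeta_z)=\operatorname{tr}(A_zB_{z'})$ with block diagonal factors.

Restrict each block to the range of $\sum_zA_z$, and apply a congruence so that $\sum_zA_z=I$. Then $0\preceq A_z\preceq I$ and $\operatorname{tr}B_z\le CN$.

The pairs $(y_z,B_z)$ lie in a space of dimension at most $\nu=mk+d+3$. Choose a basis among them as in (F4). Record the block sizes and the entries of this basis, rounded to precision $\epsilon/(C\nu^2)$. The record has $O(\nu^2\log(\nu/\epsilon))$ bits.

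Given the record and a grid point $z$, consider all $\zeta\in[-d-1,d+1]$ for which some block diagonal $0\preceq A\preceq I$ satisfies

$$|\tilde y(z,\zeta)-\operatorname{tr}(A\tilde B)|\le\epsilon/(2\nu)$$

for every recorded pair $(\tilde y,\tilde B)$. For large $C$, rounding changes the left side by at most $\epsilon/(2\nu)$. Hence $\zeta_z$ is admissible.

Conversely, (F4) shows that every admissible $\zeta$ satisfies $y_z(z,\zeta)\ge\operatorname{tr}(AB_z)-\epsilon\ge-\epsilon$. The least admissible value thus lies in $[f_S(z)-2\epsilon,f_S(z)+\epsilon]$, and it determines whether $z\in S$.

The record therefore determines $S$, so $C\nu^2\log(\nu/\epsilon)\ge N$. This gives the first bound, and $k=m$ gives the second. □

## 4 Conclusions

For functions with bounded Hessian on a box of fixed dimension $d$, the worst-case order of an $\epsilon$-tight semidefinite underestimator is $\epsilon^{-d/8+o(1)}$. In the univariate setting of Gounaris and Floudas (2008), $N$ supporting lines guarantee an error $O(N^{-2})$, whereas a semidefinite constraint of order $N$ can guarantee $N^{-8+o(1)}$. Because the error is uniform, one such underestimator closes the gap to within $\epsilon$ for the minimization of $f$ plus any linear function over the box.

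The construction establishes existence, with large constants and dense data. Theorem 2 does not rule out a logarithmic saving, and the factor $\epsilon^{-o(1)}$ in Theorem 1 may not be necessary. Smoothness is used through inequality (3), and we make no claim that the exponent $d/8$ holds for functions that are only Lipschitz continuous.
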